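# The Exact Small-Noise Rate of Iterative Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) is the idealized algorithm behind Diffusion Schrödinger Bridge Matching. Gentiloni Silveri, Conforti and Durmus proved that it converges exponentially when the time horizon $T$ is long. Optimal transport lies in the opposite regime, where the noise level $\varepsilon=2T$ is small. We determine the exact rate there.

Consider positive densities on bounded convex sets, joined by a smooth Brenier map and not necessarily log-concave. The Kullback–Leibler error after $n$ iterations decays like $\rho_\varepsilon^{2n}$, and $\rho_\varepsilon=1-\lambda\varepsilon+o(\varepsilon)$ in every dimension $d\ge2$. The constant $\lambda$ is the first positive eigenvalue of an explicit curl–curl operator. Near the solution, on the scale $n\sim1/\varepsilon$, the iteration converges to the Stokes-type flow generated by this operator. The slow errors are therefore rotational, and they can be removed. If every second regression is restricted to gradient drifts, the asymptotic rate stays bounded away from one as $\varepsilon\to0$.

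## 1 Introduction

Many generative models carry a distribution $\mu$ to a distribution $\nu$ along a diffusion. The Schrödinger Bridge (SB) does so while staying closest, in Kullback–Leibler (KL) divergence, to a Brownian motion run for a time $T$. Its endpoint law solves entropic optimal transport with regularization $\varepsilon=2T$, and approaches the optimal transport plan as $T\to0$.

Two algorithms are commonly used to compute it. Sinkhorn's algorithm corrects the two marginals in turn. Under suitable convexity it needs about $1/\varepsilon$ iterations per digit of accuracy [7], and it has a parabolic Monge–Ampère equation as continuum limit [3]. Iterative Markovian Fitting [18, 19] keeps both marginals exact and alternates between two projections on path space. Gentiloni Silveri, Conforti and Durmus [10] proved that IMF converges exponentially for strongly or weakly log-concave marginals when $T$ is large, and left shorter horizons open.

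This paper asks how fast IMF is at short horizons, what slows it down, and whether the slowdown can be avoided. For regular marginals we obtain the following answers.

- The asymptotic rate is $1-\lambda\varepsilon+o(\varepsilon)$ when $d\ge2$, with an explicit eigenvalue $\lambda$ (Theorem 2). It concerns vector fields, whereas the corresponding eigenvalue for Sinkhorn concerns functions. Either can exceed the other by an arbitrarily large factor.
- Small errors of the nonlinear iteration follow a Stokes-type equation (Theorem 3).
- Restricting every second drift to be a gradient gives an asymptotic rate that does not degrade as $\varepsilon\to0$ (Theorem 4).

The mechanism is the following. If a coupling differs from the SB by a small smooth displacement, its log-density is close to the integral of a vector field along the chord joining the two endpoints. A Markov process can reproduce the integral of the same field along the path. The two integrals differ by the flux of the curl through the area between the path and its chord. IMF sees the error only through this area, which has order $\varepsilon$.

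**Outline of the Paper.** Section 2 describes the problem and the algorithms. Section 3 states the results and compares them with earlier work. All proofs are in the appendices.

**Notation.** $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. We identify absolutely continuous measures with their densities. The canonical process is $(X_t)$, and $\mathbb Q_t$ and $\mathbb Q_{0,1}$ are the marginal and endpoint laws of a path measure $\mathbb Q$. For a vector field $\omega$, we set $(\operatorname{curl}\omega)_{ij}=\partial_i\omega_j-\partial_j\omega_i$. Throughout, $\varepsilon=2T$ and $\delta=\sqrt\varepsilon$.

## 2 Schrödinger Bridge Problem and Iterative Markovian Fitting

**Schrödinger Bridge problem.** We rescale the Brownian reference $(\sqrt2B_t)_{t\le T}$ of [10] to the interval $[0,1]$. The reference measure $\mathrm R$ is then the law of $X_0+\delta B$, with $X_0$ distributed according to Lebesgue measure.

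**H1.** *The measures $\mu$ and $\nu$ are carried by bounded open convex sets $\Omega,\Omega'\subset\mathbb R^d$. Their densities are continuous and positive on the closures of these sets.*

The SB $\mathbb P^\star$ minimizes $\mathrm{KL}(\mathbb Q|\mathrm R)$ subject to $\mathbb Q_0=\mu$ and $\mathbb Q_1=\nu$. Its density with respect to $\mathrm R$ is a function of $X_0$ times a function of $X_1$ [14]. It is thus a Markov mixture of Brownian bridges. For fixed $\varepsilon$, the coupling $\pi^\star=\mathbb P^\star_{0,1}$ is bounded above and below by positive multiples of $\mu\otimes\nu$. We call $\pi\in\Pi(\mu,\nu)$ *admissible* if $\mathrm{KL}(\pi|\pi^\star)<\infty$.

**Markovian projection.** For admissible $\pi$, let $\mathbb P^\pi$ be the mixture of bridges of $\mathrm R$ with endpoint law $\pi$. Its Markovian projection $\mathbb M^\pi$ is the law of
$$
dX_t=f^\pi_t(X_t)\,dt+\delta\,dB_t,\qquad X_0\sim\mu,\qquad f^\pi_t(z)=\frac{\mathbb E_{\mathbb P^\pi}[X_1|X_t=z]-z}{1-t}.
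$$
We use three standard facts [10, 19]. The measures $\mathbb M^\pi$ and $\mathbb P^\pi$ have the same marginals at all times. The projection commutes with time reversal. Finally,
$$
\mathrm{KL}(\pi|\pi^\star)=\mathrm{KL}(\mathbb P^\pi|\mathbb M^\pi)+\mathrm{KL}(\mathbb M^\pi|\mathbb P^\star).\tag{1}
$$

**Tangent projection.** Let $\mathbb T^\pi$ minimize $\mathrm{KL}(\mathbb Q|\mathrm R)$, or equivalently $\mathrm{KL}(\mathbb Q|\mathbb P^\star)$, subject to $\mathbb Q_t=\mathbb P^\pi_t$ for all $t$. The minimizer exists and is unique because the constraint set is closed, convex and contains $\mathbb P^\pi$. Its drift is the $L^2$ projection of $f^\pi$ onto gradient fields [6]. It is therefore learned by the same regression as $f^\pi$, with the drift parametrized as a gradient. The name comes from [16].

**Iterative Markovian Fitting.** Both algorithms below start from an admissible coupling $\pi^{(0)}$.

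> **Algorithm 1 (IMF).** Set $\pi^{(n+1)}=\mathbb M^{\pi^{(n)}}_{0,1}$.
>
> **Algorithm 2 (IMF with tangent steps).** Set $\tilde\pi^{(n)}=\mathbb M^{\pi^{(n)}}_{0,1}$, and then $\pi^{(n+1)}=\mathbb T^{\tilde\pi^{(n)}}_{0,1}$.

## 3 Main Results

### 3.1 Fixed Horizon

A preparatory result gives a precise meaning to the rate of IMF.

**Theorem 1.** *Assume H1 and fix $\varepsilon>0$. There is $\rho_\varepsilon\in(0,1)$ such that, for every admissible $\pi^{(0)}$, Algorithm 1 satisfies*
$$
\mathrm{KL}(\pi^{(n)}|\pi^\star)=\big(c(\pi^{(0)})+o(1)\big)\,\rho_\varepsilon^{2n}\qquad(n\to\infty).
$$
*The constant $c(\pi^{(0)})\ge0$ is finite, and it is positive for some $\pi^{(0)}$.*

### 3.2 Short Horizon

We work in the classical regular setting of optimal transport.

**H2.** *The Brenier map from $\mu$ to $\nu$ is the restriction of $S=\nabla\Phi$, where $\Phi\in C^\infty(\mathbb R^d)$. The matrix $A=\nabla^2\Phi$ has bounded derivatives and satisfies $a_-\mathrm{Id}\preceq A\preceq a_+\mathrm{Id}$ with $a_->0$.*

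**Remark 1.** If the domains are smooth and uniformly convex and the densities are smooth, then $\Phi$ is smooth and uniformly convex up to the boundary [5, 22], and H2 holds after extending it. The densities may have any number of modes.

Let $a_1(x),\dots,a_d(x)$ be the eigenvalues of $A(x)$. Whenever they appear, components are taken in a corresponding orthonormal eigenbasis. For $\kappa>0$, put
$$
\vartheta(\kappa)=\int_0^\infty\frac{ds}{(1+\kappa s)(1+s)^2}=\frac{1-\kappa+\kappa\log\kappa}{(1-\kappa)^2},\qquad q=\vartheta(1-\vartheta).
$$
Then $q(\kappa)=q(1/\kappa)$, $q(1)=1/4$, and $q$ decreases on $[1,\infty)$. For vector fields on $\Omega$, define
$$
\langle\omega,\varphi\rangle_A=\int\omega\cdot A^{-1}\varphi\,d\mu,\qquad
\mathcal Q(\omega)=\int\sum_{i<j}\frac{q(a_i/a_j)}{a_ia_j}(\operatorname{curl}\omega)_{ij}^2\,d\mu .
$$
The form $\mathcal Q$ is closed on $H(\mathrm{curl})=\{\omega\in L^2:\operatorname{curl}\omega\in L^2\}$. Let $\mathcal K$ be the associated self-adjoint operator for $\langle\cdot,\cdot\rangle_A$. Its kernel consists of the gradients. For $d\ge2$, its first positive eigenvalue is
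$$
\lambda=\inf_{[\omega]\ne0}\frac{\mathcal Q(\omega)}{[\omega]^2}\in(0,\infty),\qquad\text{where }[\omega]=\inf_{\psi\in H^1(\Omega)}\|\omega-\nabla\psi\|_A .
$$

**Theorem 2.** *Assume H1 and H2. If $d\ge2$, then*
$$
\rho_\varepsilon=1-\lambda\varepsilon+o(\varepsilon)\qquad(\varepsilon\to0).
$$
*If $d=1$, then $\limsup_{\varepsilon\to0}\rho_\varepsilon<1$.*

**Remark 2.** In terms of the horizon, the asymptotic factor for the KL error is $1-4\lambda T+o(T)$ when $d\ge2$. No contraction estimate of the kind proved in [10] can hold with a smaller factor.

The linearization of one full Sinkhorn iteration has norm $\sigma_\varepsilon=\sup_g\operatorname{Var}(\mathbb E[g(X_0)|X_1])/\operatorname{Var}(g(X_0))$, computed under $\pi^\star$. The next result compares the two algorithms.

**Proposition 1.** *Assume H1 and H2, and let $d\ge2$.*

1. *We have $\sigma_\varepsilon=1-\lambda_0\varepsilon+o(\varepsilon)$, where $\lambda_0=\inf_\psi\|\nabla\psi\|_A^2/\operatorname{Var}_\mu\psi$.*
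2. *Suppose the domains and densities are smooth, and $\mu,\nu$ are strongly log-concave with constants $\alpha_\mu,\alpha_\nu$. Then $\lambda\ge2q(a_+/a_-)\sqrt{\alpha_\mu\alpha_\nu}$.*
3. *Suppose $\mu=\nu$ is a product measure on a box, whose factors have spectral gaps $\ell_1\le\dots\le\ell_d$. Then $\lambda_0=\ell_1$ and $\lambda=(\ell_1+\ell_2)/4$.*
4. *Suppose $\mu=\nu\propto e^{-M(|x|^2-1)^2}$ on the disc of radius $2$ in $\mathbb R^2$, with $M\ge1$. Then $\lambda_0\ge1/4$ and $\lambda\le Ce^{-M/2}$ for a universal $C$.*

**Remark 3.** In item 3, a deep double well in one coordinate makes $\lambda_0$ arbitrarily small and leaves $\lambda\ge\ell_2/4$. In item 4, a hole in the density slows IMF and does not slow Sinkhorn.

### 3.3 Continuum Limit

Theorem 1 lets $n\to\infty$ at fixed $\varepsilon$. The operator $\mathcal K$ also governs the first $O(1/\varepsilon)$ iterations, provided the initial error is polynomially small. For an amplitude $s_\varepsilon>0$, define the rescaled displacement error
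$$
\omega^n_\varepsilon(x)=\frac{A(x)}{s_\varepsilon\sqrt\varepsilon}\Big(\mathbb E_{\pi^{(n)}}[S^{-1}(X_1)|X_0=x]-\mathbb E_{\pi^\star}[S^{-1}(X_1)|X_0=x]\Big).
$$

**Theorem 3.** *Assume H1 and H2, and let $d\ge2$. For each $\varepsilon$, run Algorithm 1 from a coupling with $\mathrm{KL}(\pi^{(0)}|\pi^\star)\le s_\varepsilon^2\le\varepsilon^3$. Suppose that $\omega^0_\varepsilon\to\omega_0\in L^2(\Omega;\mathbb R^d)$ when tested against fields in $C^\infty(\overline\Omega;\mathbb R^d)$. Then, in the same sense,*
$$
\omega_\varepsilon^{\lfloor\tau/\varepsilon\rfloor}\longrightarrow e^{-\tau\mathcal K}\omega_0\qquad\text{for every }\tau\ge0 .
$$

**Remark 4.** No regularity of the initial couplings is assumed. The marginal constraints make the limit orthogonal to gradients. When $\mu=\nu$ is uniform, it solves the Stokes system $\partial_\tau\omega=\frac14\Delta\omega$, $\operatorname{div}\omega=0$, with boundary conditions $\omega\cdot\mathbf n=0$ and $(\operatorname{curl}\omega)\mathbf n=0$.

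### 3.4 Removing the Slow Modes

The slow errors are divergence-free displacements. A gradient drift cannot reproduce them, so the tangent projection removes a fixed fraction of them at each step.

**Theorem 4.** *Assume H1 and H2, and let $d\ge1$. There are $c>0$ and $\varepsilon_0>0$, depending only on $\mu$ and $\nu$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every admissible $\pi^{(0)}$, Algorithm 2 satisfies*
$$
\mathrm{KL}(\pi^{(n+1)}|\pi^\star)\le(1-c)\,\mathrm{KL}(\pi^{(n)}|\pi^\star)
$$
*for all sufficiently large $n$.*

**Remark 5.** Algorithm 2 thus eventually gains a digit in $O(1)$ regressions. For $d\ge2$, the corresponding worst-case number for Algorithm 1 has order $1/\varepsilon$.

### 3.5 Related Literature and Our Contribution

IMF and its asymptotic convergence are due to Peluchetti [18] and to Shi, De Bortoli, Campbell and Doucet [19]. The closest quantitative work is [10]. Its contraction factor has order $1/T$ and requires a long horizon. We borrow from it the splitting of the Markovian projection into a forward half and a backward half. Sokolov and Korotin [20] obtain a geometric rate on finite spaces, in terms of the smallest bridge probability. Kholkin et al. [13] study a combination of IMF and Sinkhorn, with rates for Gaussian marginals. Hertrich, Chambolle and Delon [12] construct non-optimal fixed points at zero noise and observe slow convergence at small noise. These works do not identify the small-noise rate or a continuum limit of IMF.

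Gradient constraints were proposed for the noiseless iteration by Liu [15]. Mulcahy and Pal [16] apply one tangent projection to a particular coupling and show that it approximates the SB accurately. The new point in Theorem 4 is a contraction, uniform in $\varepsilon$, for all perturbations.

Several tools come from elsewhere. The local Gaussian description of the SB appears in [16, 17]. We prove the version we need, valid up to the boundary, by De Giorgi's truncation method. The role of the curl as an invariant of bridges is classical [8]. Proposition 3 is a compactness theorem in the spirit of Bourgain, Brezis and Mironescu [4], for objects resembling the cochains of [2]. The square-root fluctuations in the proof of Theorem 3 are used as in kinetic theory [11].

## 4 Conclusion

For regular marginals, the small-noise behavior of IMF near the solution is described by one curl–curl operator. It gives the exact rate, separates IMF from Sinkhorn, and indicates a modification whose rate is uniform in the noise.

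The results have limits. Theorems 1, 2 and 4 concern asymptotic rates, and we do not bound the length of the transient, which may depend on $\varepsilon$. We assume a Brownian reference, bounded convex supports and exact projections. The constant in Theorem 4 may depend on the dimension. A continuum limit for errors of macroscopic size is not proved here.

## A Geometric Perspective and Proof of Theorem 1

**Additional Notation.** Without subscript, $\mathbb E$, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2(\mathbb P^\star)$. Constants may depend on $\varepsilon$ in this appendix only.

### A.1 The Linearized Iteration

Under $\mathbb P^\star$ we have $dX_t=f^\star_t(X_t)dt+\delta\,dB_t$, with $f^\star=f^{\pi^\star}$. Consider the closed subspaces
$$
\mathsf R=\{h(X_0,X_1)\},\qquad \mathsf M=\Big\{g(X_0)+\int_0^1v_t(X_t)\cdot dB_t\Big\},\qquad \mathsf A=\{g_0(X_0)+g_1(X_1)\}
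$$
of $L^2(\mathbb P^\star)$. The orthogonal projection $P_{\mathsf M}$ replaces the integrand $H_t$ of the martingale representation by $\mathbb E[H_t|X_t]$. The Markov property gives two facts.

**(P1)** If $\zeta\in\mathsf M$ and $0=t_0<\dots<t_N=1$, then $\mathbb E[\zeta|X_{t_0},\dots,X_{t_N}]$ is a sum of functions of the pairs $(X_{t_{k-1}},X_{t_k})$.

**(P2)** For bounded $g$, we have $g(X_t)=g_0(X_0)+\delta\int_0^t\nabla g_s(X_s)\cdot dB_s$, where $g_s(z)=\mathbb E[g(X_t)|X_s=z]$ is smooth for $s<t$. By density, $\mathsf M$ contains every square-integrable $g(X_t)$. In particular $\mathsf A\subset\mathsf M$.

Let $\mathsf H$ be the orthogonal complement of $\mathsf A$ in $\mathsf R$. It is the space of perturbations that preserve both marginals. The operator $L=P_{\mathsf R}P_{\mathsf M}$ is self-adjoint and nonnegative on $\mathsf H$. We define $\rho_\varepsilon$ as its norm, so that
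$$
1-\rho_\varepsilon=\inf_{h\in\mathsf R\setminus\mathsf A}\frac{\operatorname{dist}(h,\mathsf M)^2}{\operatorname{dist}(h,\mathsf A)^2}.\tag{2}
$$

For $\eta\in\mathsf H$, differentiating $\mathbb E[\eta|X_0,X_t=z]$ in $z$ gives $H_t=\operatorname{Cov}(\eta,X_1|X_0,X_t)/(\delta(1-t))$. Since $\mathbb E[X_1|X_0,X_t]=\mathbb E[X_1|X_t]$, it follows that
$$
P_{\mathsf M}\eta=\int_0^1v^\eta_t(X_t)\cdot dB_t,\qquad v^\eta_t(z)=\frac{\operatorname{Cov}(\eta,X_1|X_t=z)}{\delta(1-t)}.
$$
If $\pi=(1+\eta)\pi^\star$ and $\bar\eta_t(z)=\mathbb E[\eta|X_t=z]$, Bayes' formula gives
$$
\mathbb P^\pi_t=(1+\bar\eta_t)\mathbb P^\star_t,\qquad f^\pi_t-f^\star_t=\frac{\delta\,v_t^\eta}{1+\bar\eta_t}.\tag{3}
$$

### A.2 Proof of Theorem 1

Write $\pi'=\mathbb M^\pi_{0,1}$ and $\rho=\rho_\varepsilon$.

**Step 1: convergence in KL.** Let $k_z(X_0,X_1)$ be the density at $z$ of the midpoint of the bridge. Then $k_z\pi^\star$ is a product measure. Under $\mathbb M^\pi$, the endpoints are independent given $X_{1/2}$. Hence $\mathrm{KL}(\mathbb P^\pi|\mathbb M^\pi)$ is at least their conditional mutual information under $\mathbb P^\pi$, which equals
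$$
\int\mathrm{KL}\big(k_z\pi\,\big|\,k_zg_z\pi^\star\big)\,dz .
$$
Here $\log g_z\in\mathsf A$ is bounded, and we use $\mathrm{KL}(\sigma|\sigma')=\int(\sigma\log\frac\sigma{\sigma'}-\sigma+\sigma')$ for finite measures. This integrand is nonnegative, and $k_z\ge c$ for $|z|\le1$. Since $\pi$ and $\pi^\star$ have the same marginals,
$$
\mathrm{KL}(\pi|g_z\pi^\star)=\mathrm{KL}(\pi|\pi^\star)+\mathrm{KL}(\pi^\star|g_z\pi^\star)\ge\mathrm{KL}(\pi|\pi^\star).
$$
By (1), we obtain $\mathrm{KL}(\pi'|\pi^\star)\le(1-c)\mathrm{KL}(\pi|\pi^\star)$.

**Step 2: uniform convergence.** Let $Z^+$ and $Z^-$ be the densities of $\mathbb M^\pi$ with respect to $\mathbb P^\star$ on $[0,\frac12]$ and on $[\frac12,1]$. Let $r(X_{1/2})$ be the density at time $\frac12$. Both measures are Markov, so
$$
\frac{d\pi'}{d\pi^\star}=\mathbb E\big[Z^+Z^-/r(X_{1/2})\,\big|\,X_0,X_1\big].
$$
Because the supports are bounded, the following hold uniformly in $\pi$.

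- $Z^+$ is the stochastic exponential of $\int_0^{1/2}\beta_t\cdot dB_t$, where $\beta=(f^\pi-f^\star)/\delta$ is bounded on $[0,\frac12]\times\mathbb R^d$.
- $r(z)^{\pm1}\le Ce^{C|z|}$.
- If $F\ge0$ depends on the path on $[0,\frac12]$, then $\mathbb E[F|X_0,X_1]\le C\,\mathbb E[Fe^{C|X_{1/2}|}|X_0]\le C\,\mathbb E[F^2|X_0]^{1/2}$.

Time reversal gives the same statements on $[\frac12,1]$.

Let $\pi\to\pi^\star$ in total variation. Then $r\to1$ and $\beta_t\to0$ pointwise for $t>0$. For fixed $t\in(0,\frac12]$, the densities of $X_t$ given $X_0$ have a common integrable majorant. Dominated convergence and the Burkholder–Davis–Gundy (BDG) inequality show that $Z^+$, $Z^-$ and $1/r$ tend to $1$ in every $L^p$ conditionally on the endpoints, uniformly in the endpoints. Hölder's inequality gives
$$
\|d\pi'/d\pi^\star-1\|_\infty\to0 .\tag{4}
$$

**Step 3: linearization.** Let $\mathsf H^\infty=\mathsf H\cap L^\infty$ and take $\pi=(1+\eta)\pi^\star$ with $\|\eta\|_\infty\le\frac12$. By (3), on $[0,\frac12]$ we have $|v^\eta|\le C\|\eta\|_\infty$ and $\beta=v^\eta+O(\|\eta\|_\infty^2)$. Thus $Z^+=1+\int_0^{1/2}v^\eta\cdot dB+O(\|\eta\|_\infty^2)$ in the same conditional norms. Similar expansions hold for $Z^-$ and $1/r$.

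The linear term of $Z^+Z^-/r=d\mathbb M^\pi/d\mathbb P^\star$ is $P_{\mathsf M}\eta$, by (3) and Girsanov's formula on $[0,1]$. Therefore
$$
\|d\pi'/d\pi^\star-1-L\eta\|_\infty\le C\|\eta\|_\infty^2.\tag{5}
$$
If a sequence $\eta$ tends to $0$ weakly-$*$ in $L^\infty$, then $v^\eta$ (on $(0,\frac12]$), its backward analogue and $\bar\eta_{1/2}$ tend to $0$ pointwise and boundedly. As in Step 2, $L\eta\to0$ uniformly. So $L$ is compact on $\mathsf H^\infty$.

**Step 4: the spectrum.** The space $\mathsf H^\infty$ is dense in $\mathsf H$. To see this, let $w=d\pi^\star/d(\mu\otimes\nu)$, truncate $w\eta$, center it in each variable under $\mu\otimes\nu$, and divide by $w$.

Every nonzero spectral value of $L$ on $\mathsf H^\infty$ is an eigenvalue, and so lies in $(0,\rho]$. Conversely, $\langle L\eta,\eta\rangle^n\le\|L^n\eta\|_\infty$ for $\eta\in\mathsf H^\infty$ with $\|\eta\|=1$. Hence the spectral radius on $\mathsf H^\infty$ is $\rho$.

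We have $\rho>0$, since $|X_{1/2}|^2\in\mathsf M$ and its projection onto $\mathsf R$ is not in $\mathsf A$. We also have $\rho<1$. Indeed, an eigenfunction with eigenvalue $1$ would lie in $\mathsf M$, and then in $\mathsf A$, by applying (P1) and freezing $X_{1/2}$. Self-adjointness excludes Jordan blocks, so $\rho^{-n}L^n$ converges in operator norm on $\mathsf H^\infty$.

**Step 5: conclusion.** Put $\eta_n=d\pi^{(n)}/d\pi^\star-1$. Steps 1 and 2 give $\|\eta_n\|_\infty\to0$. Choose $\rho'\in(\rho,\sqrt\rho)$ and an equivalent norm on $\mathsf H^\infty$ in which $L$ has norm less than $\rho'$. Then (5) gives $\|\eta_n\|_\infty=O(\rho'^n)$.

The remainders $\eta_{n+1}-L\eta_n$ are therefore $O(\rho'^{2n})$, which is summable against $\rho^{-n}$. By Duhamel's formula, $\rho^{-n}\eta_n$ converges uniformly. The expansion follows from $\mathrm{KL}(\pi^{(n)}|\pi^\star)=(\frac12+o(1))\|\eta_n\|^2$.

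Finally, take $\eta_0=se$, where $e$ is a top eigenfunction with $\|e\|=1$ and $s$ is small. The same estimates give $\lim\rho^{-n}\langle\eta_n,e\rangle=s+O(s^2)\neq0$. ∎

## B Preliminaries at Small Noise

From now on we assume H1 and H2, $\varepsilon$ is small, and constants do not depend on $\varepsilon$. The maps $S_t=(1-t)\mathrm{Id}+tS$ are diffeomorphisms of $\mathbb R^d$, with Jacobian $J_t=(1-t)\mathrm{Id}+tA$. We use the coordinates
$$
x_t=S_t^{-1}(X_t),\qquad x=x_0,\qquad y=x_1,\qquad u_t=\frac{x_t-x}\delta,\qquad\xi=u_1 .
$$
Then $(x,y)\in\Omega^2$, and we also write $\pi^\star$ for its density. This density is a function of $x$, times a function of $y$, times
$$
k(x,y)=\delta^{-d}e^{-D(x,y)/\varepsilon},\qquad D(x,y)=\Phi(x)-\Phi(y)-S(y)\cdot(x-y).
$$

We use two consequences of the convexity of $\Omega$. First, $|B(x,r)\cap\Omega|\ge cr^d$ for $x\in\overline\Omega$ and $r\le\operatorname{diam}\Omega$. Second, by [9], every $\omega\in H(\mathrm{curl})$ can be written as
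$$
\omega=\nabla\psi+\omega',\qquad\psi\in H^1(\Omega),\qquad\|\omega'\|_{H^1}\le C\|\operatorname{curl}\omega\|_{L^2}.\tag{6}
$$
With Rellich's theorem, this shows that $\lambda$ is positive and attained. Fields smooth up to the boundary are dense in $H(\mathrm{curl})$, by dilation and mollification.

### B.1 Gaussian Bounds for the Bridge

Let $m_x$ be the density of $(1-c_0\delta)x+c_0\delta W$. Here $W$ has a fixed smooth density with compact support in $\Omega$, and $c_0=1/(2\operatorname{diam}\Omega)$. Then $m_x$ is supported in $B(x,\delta/2)\cap\Omega$, and
$$
m_x+\delta|\nabla_xm_x|\le C\delta^{-d},\qquad\int\nabla_xm_x=0 .
$$

**Lemma 1.** *Let $p\in\{1,2\}$ and $\alpha,\beta\in L^p(\Omega)$. Put $E_r=\big(r^{-d}\iint_{|x-y|\le r}|\alpha(x)-\beta(y)|^p\big)^{1/p}$. There is a smooth $\psi$ with*
$$
\|\alpha-\psi\|_{L^p}+\|\beta-\psi\|_{L^p}+\delta\|\nabla\psi\|_{L^p}\le CE_\delta .
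$$
*Moreover, $E_r\le C(r/\delta)E_\delta$ for $r\ge\delta$.*

*Proof.* Take $\psi(x)=\int\beta\,m_x$. Then $\psi(x)-\alpha(x)$ and $\nabla\psi(x)$ are the integrals of $\beta-\alpha(x)$ against $m_x$ and $\nabla_xm_x$. Also, $\beta(y)-\psi(y)$ is the average of $(\beta(y)-\alpha(x))+(\alpha(x)-\beta(z))$ over independent $x,z\sim m_y$. Jensen's inequality gives the first claim. For the second, replace $\alpha$ and $\beta$ by $\psi$ and integrate $\nabla\psi$ along segments. ∎

**Proposition 2.** *We have $C^{-1}k\le\pi^\star\le Ck$ on $\Omega^2$. The law of $(x,\xi)$ converges in total variation to $\mu(dx)\,\mathcal N(0,A(x)^{-1})(d\xi)$.*

*Proof.* **Step 1: a symmetric problem.** Let $k_s(x,y)=\sqrt{k(x,y)k(y,x)}$ and $Kg(x)=\int k_s(x,y)g(y)\mu(dy)$. The Schrödinger system for $k_s$ with both marginals equal to $\mu$ has a symmetric solution
$$
\sigma(x,y)=g(x)g(y)k_s(x,y)\mu(x)\mu(y),\qquad g\,Kg=1,
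$$
where $g$ is continuous and positive on $\overline\Omega$.

Let $g$ attain its maximum at $x$, and let $|x'-x|\le\delta$. Then $k_s(x',y)\le k_s(x,y)e^{C(1+|x-y|/\delta)}$. By Cauchy–Schwarz,
$$
Kg(x')^2\le Kg(x)\int\frac{k_s(x',y)^2}{k_s(x,y)}g(y)\mu(dy)\le C\,Kg(x)\,g(x)=C .
$$
So $g\ge c$ on $B(x,\delta)\cap\Omega$, and hence $1/g(x)=Kg(x)\ge c$. Thus $g\le C$ everywhere, and $g=1/Kg\ge c$.

Define $\sigma_0$ in the same way from $g_0=(2\pi)^{-d/4}(\det A)^{1/4}\mu^{-1/2}$. Then $g_0Kg_0\to1$ pointwise and boundedly in $\Omega$, so
$$
\int\log\frac\sigma{\sigma_0}\,d(\sigma-\sigma_0)=2\int\log\frac g{g_0}\,(1-g_0Kg_0)\,d\mu\to0 .
$$
Since $\sigma/\sigma_0$ is bounded above and below, $\|\sigma-\sigma_0\|_{L^1}\to0$. By Taylor expansion, $\sigma_0$ has the stated Gaussian limit, and therefore so does $\sigma$.

**Step 2: an energy estimate.** Put $\sigma'=\sigma k/k_s$. Then $\pi^\star=e^{a(x)-b(y)}\sigma'$ for some continuous functions $a,b$ on $\overline\Omega$. Since $|\log(k/k_s)|\le C\delta|\xi|^3$,
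$$
|\sigma-\sigma'|\le C\delta^{1-d}|\xi|^3e^{-a_-|\xi|^2/2}.
$$
For $t\in\mathbb R$, let $\alpha=(a-t)_+$, $\beta=(b-t)_+$ and $\Gamma=\alpha(x)-\beta(y)$. Let $V(t)=|\{a>t\}|+|\{b>t\}|$. The measures $\pi^\star$ and $\sigma$ have the same marginals, so
$$
\int\Gamma\,(e^{a(x)-b(y)}-1)\,d\sigma'=\int\Gamma\,d(\sigma-\sigma').
$$
Use Lemma 1 with $p=1$ and sum over the shells $j-1<|\xi|\le j$. This bounds the right side by $C\delta E_\delta$. On the left, $\Gamma$ has the sign of $a(x)-b(y)$ and no larger modulus. Therefore
$$
\delta^{-d}\iint_{|x-y|\le\delta}|\Gamma|\min(|\Gamma|,1)\le C_1\delta E_\delta .
$$
The pairs with $|\Gamma|>2C_1\delta$ thus contribute at most half of $E_\delta$. The other pairs contribute at most $C\delta V(t)$. With Lemma 1, we get
$$
E_r\le CrV(t)\qquad(r\ge\delta).\tag{7}
$$

**Step 3: iteration.** For very negative $t$ we have $\Gamma=a(x)-b(y)$. Taking $r=\operatorname{diam}\Omega$ in (7) and subtracting a common constant from $a$ and $b$, we obtain $\|a\|_{L^1}+\|b\|_{L^1}\le C$. Hence $V(t)\le C/t$ for $t>0$.

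For $t$ above a fixed constant, take $r=\delta+C_2V(t)^{1/d}$ with $C_2$ large. Then $\alpha$ and $\beta$ vanish on at least half of each set $B(x,r)\cap\Omega$. For $s>0$, this gives
$$
sV(t+s)\le\|\alpha\|_{L^1}+\|\beta\|_{L^1}\le CE_r\le C\big(\delta+V(t)^{1/d}\big)V(t).
$$
So $V$ is halved over a step of length $C(\delta+V^{1/d})$. Summing these steps gives $V(t_1+Cj\delta)\le C2^{-j}$ for a constant $t_1$. In particular, $\delta^{-d}\int_{\{a>t_1+1\}}e^a\le C$. The same argument with $\min(a+t,0)$ and $\min(b+t,0)$ gives the analogous bound for $e^{-b}$.

The marginal equations read
$$
\mu(x)e^{-a(x)}=\int e^{-b(y)}\sigma'(x,y)\,dy,\qquad\mu(y)e^{b(y)}=\int e^{a(x)}\sigma'(x,y)\,dx .
$$
We have $\sigma'\le C\delta^{-d}$, and the marginals of $\sigma'$ are bounded above and below. The equations first give $a\ge-C$ and $b\le C$, and then $a\le C$ and $b\ge-C$. This proves the two-sided bound.

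Finally, (7) with very negative $t$ shows that $a(x)-b(x+\delta\xi)\to0$ in $L^1_{\rm loc}$. The Gaussian limit follows from Step 1 by dominated convergence. ∎

### B.2 Line Integrals

Given $(x,\xi)$, we have $X_t=S_t(x)+\delta(t\xi'+\mathsf b_t)$. Here $\mathsf b$ is a standard Brownian bridge and $\xi'=(S(y)-S(x))/\delta\to A(x)\xi$. Thus $u_t=\Psi(t,t\xi'+\mathsf b_t)$, where
$$
\Psi(t,v)=\delta^{-1}\big(S_t^{-1}(S_t(x)+\delta v)-x\big).
$$
By H2, $|\Psi|+|\partial_t\Psi|\le C|v|$, $|\nabla\Psi|\le C$ and $|\nabla^2\Psi|\le C\delta$. Also $\Psi\to J_t^{-1}v$ locally in $C^1$. Hence
$$
u_t\to w_t=J_t^{-1}(tA\xi+\mathsf b_t).
$$

Let $\mathbb E_0$ denote expectation under the limit law of Proposition 2. Given $x$, a direct computation gives $\operatorname{Cov}(w_s,w_t)=sJ_s^{-1}$ for $s\le t$. So the components $w^i$ are independent Gaussian processes with independent increments, and
$$
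\operatorname{Var}w^i_t=\frac{\theta_i(t)}{a_i},\qquad\theta_i(t)=\frac{ta_i}{1-t+ta_i}.
$$
Put $P_{ij}=\int_0^1\theta_i\,d\theta_j$. The substitution $s=a_jt/(1-t)$ gives $P_{ij}=1-\vartheta(a_i/a_j)$. Therefore
$$
P_{ij}+P_{ji}=1,\qquad P_{ij}P_{ji}=q(a_i/a_j).\tag{8}
$$

For $\varphi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, consider the Stratonovich integral $\Theta^\varphi=\int_0^1\varphi(x_t)\circ dx_t$. By Itô's formula,
$$
\Theta^\varphi=\int_0^1\tilde\varphi_t(X_t)\cdot dX_t+\int_0^1U_t(X_t)\,dt,\qquad\tilde\varphi_t\circ S_t=J_t^{-1}\varphi,\tag{9}
$$
with $U$ bounded. Since $\|f^\star_t(X_t)\|\le C(1-t)^{-1/2}$, (P2) shows that $\Theta^\varphi\in\mathsf M$.

**Lemma 2.** *Let $R^\varphi=\delta^{-2}\Theta^\varphi-\delta^{-1}\varphi(x)\cdot\xi$.*

1. *If $|\nabla\varphi(x+\delta u)|\le\Lambda(x)(1+|u|)^d$ for all $x,u$, then $\|R^\varphi\|\le C\|\Lambda\|_{L^2(\Omega)}$, with $C$ independent of $\varphi$.*
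2. *Fix $\varphi$ and put $G^\varphi_{ij}=P_{ji}(\operatorname{curl}\varphi)_{ij}$. There is $h^\varphi=\varphi(x)\cdot\xi+O(\delta(1+|\xi|^2))$ in $\mathsf R$ such that*
$$
\zeta^\varphi:=\delta^{-2}\Theta^\varphi-\delta^{-1}h^\varphi=\sum_{i,j}G^\varphi_{ij}(x)\int_0^1w^i\,dw^j+o(1)\quad\text{in }L^2(\mathbb P^\star).
$$
*Moreover, $\|\zeta^\varphi\|^2\to\mathcal Q(\varphi)$.*

*Proof.* We have $R^\varphi=\int_0^1\delta^{-1}(\varphi(x+\delta u_t)-\varphi(x))\circ du_t$. The drift of $\mathsf b$ has total variation in every $L^p$. The bounds on $\Psi$ and the BDG inequality therefore bound the conditional $L^2$ norm of $R^\varphi$ given $(x,\xi)$ by $C\Lambda(x)(1+|\xi|)^{d+2}$. Proposition 2 gives item 1.

For fixed $\varphi$, the same bounds and dominated convergence give $R^\varphi=\sum\partial_i\varphi_j(x)\int w^i\circ dw^j+o(1)$. By (8), the matrix $\Sigma_{ij}=\partial_i\varphi_j-G^\varphi_{ij}$ is symmetric. Hence $\sum\Sigma_{ij}\int w^i\circ dw^j=\frac12\xi\cdot\Sigma\xi$, and we take $h^\varphi=\varphi\cdot\xi+\frac\delta2\xi\cdot\Sigma\xi$. There is no Itô correction in the remaining term, because $G^\varphi_{ii}=0$. Finally, Itô's isometry and (8) give
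$$
\|\zeta^\varphi\|^2\to\int\sum_{i,j}\frac{P_{ij}}{a_ia_j}(G^\varphi_{ij})^2\,d\mu=\mathcal Q(\varphi).\qquad∎
$$

## C Almost Markov Perturbations

### C.1 Structure

The next proposition is the main estimate. It says that an endpoint function close to $\mathsf M$ comes from a vector field with one derivative.

**Proposition 3.** *For every $h\in\mathsf R$, there is $\omega\in H^1(\Omega;\mathbb R^d)$ such that*
$$
\delta\|\omega\|_{H^1}+\operatorname{dist}\big(h-\omega(x)\cdot\xi,\mathsf A\big)\le C\operatorname{dist}(h,\mathsf M).
$$
*If $d=1$, one can take $\omega=0$.*

*Proof.* **Step 1: a log-concave model.** Let $\Phi^*$ be the convex conjugate of $\Phi$. Let $\hat{\mathbb P}$ be the bridge mixture whose endpoint density on $\Omega\times\Omega'$ is proportional to
$$
\exp\big(-(\Phi(X_0)+\Phi^*(X_1)-X_0\cdot X_1)/\varepsilon\big).
$$
By Proposition 2, $d\hat{\mathbb P}/d\mathbb P^\star$ is bounded above and below. In this proof, norms and expectations are taken under $\hat{\mathbb P}$.

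Put $Z=X_{1/2}$. The endpoints are independent given $Z$. The law of either endpoint, given $Z$ or given the other endpoint, is $(c/\varepsilon)$-strongly log-concave on a convex set. It therefore satisfies the Poincaré and logarithmic Sobolev inequalities with constant $C\varepsilon$ [1].

The projections $P_0=\mathbb E[\cdot|X_0,Z]$ and $P_1=\mathbb E[\cdot|Z,X_1]$ commute. Set $I(h)=\|(1-P_0)(1-P_1)h\|$. This is the distance from $h$ to the sums of a function of $(X_0,Z)$ and a function of $(Z,X_1)$. Using (P1), we get
$$
I(h)\le C\operatorname{dist}(h,\mathsf M),\qquad\|h\|^2\le I(h)^2+\|P_0h\|^2+\|P_1h\|^2.\tag{10}
$$

**Step 2: distant pairs.** We claim that, for a fixed large $K$ and all $r\in\mathsf R$,
$$
\|r\|\le C\big(I(r)+\|r\mathbf 1_{|\xi|\le K}\|\big).\tag{11}
$$
Let $\phi=\phi(Z,X_1)$ and $\psi=\mathbb E[\phi|X_0,X_1]$. Differentiating the Gaussian density of $Z$ gives $|\nabla_{X_0}\psi|^2\le\varepsilon^{-1}\mathbb E[\phi^2|X_0,X_1]$. The logarithmic Sobolev inequality then gives $\operatorname{Ent}(\psi^2|X_1)\le C\,\mathbb E[\phi^2|X_1]$.

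We have $\hat{\mathbb P}(|\xi|>K\,|\,X_1)\le Ce^{-cK^2}$. Apply, conditionally on $X_1$, the entropy inequality
$$
\mathbb E[\psi^2\mathbf 1_F]\le\frac{\operatorname{Ent}(\psi^2)+\mathbb E[\psi^2]\log2}{\log(1+1/\hat{\mathbb P}(F))}.
$$
For large $K$, it yields $\|\psi\mathbf 1_{|\xi|>K}\|\le\|\phi\|/4$. By duality, $\|P_1(r\mathbf 1_{|\xi|>K})\|\le\|r\|/4$. The same holds for $P_0$. Now (10) gives (11).

**Step 3: nearby pairs.** Put
$$
\Box(x,\tilde x;y,\tilde y)=h(x,y)-h(\tilde x,y)-h(x,\tilde y)+h(\tilde x,\tilde y).
$$
If $(\tilde x,\tilde y)$ is an independent copy of $(x,y)$ given $Z$, then $\mathbb E\,\Box^2=4I(h)^2$.

The density of $(x,y,Z)$ has upper and lower bounds of the form $C\delta^{-2d}\exp(-c(|x-y|^2+|Z-S_{1/2}(x)|^2)/\varepsilon)$. In particular, $Z$ has a bounded density. Integrating over $|Z-S_{1/2}(x)|\le\delta$ shows that the four points have density at least $c\delta^{-3d}$ on the set $\mathcal D\subset\Omega^4$ where their diameter is at most $2(K+1)\delta$. Hence
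$$
\delta^{-3d}\int_{\mathcal D}\Box^2\le CI(h)^2.\tag{12}
$$
Define $\chi(x)^2=\delta^{-4d}\int_{(B(x,(K+1)\delta)\cap\Omega)^4}\Box^2$. Then $\|\chi\|_{L^2(\Omega)}\le CI(h)$.

A density written as an argument means integration against that density. Let $H(x,y)=h(m_x,m_y)$, which is smooth. We have the identity
$$
\begin{aligned}
h(x,y)={}&H(x,y)-H(x,x)+\big[h(x,m_x)+h(m_y,y)-H(y,y)\big]\\
&+\Box(x,m_x;y,m_y)+\Box(x,m_x;m_y,m_x)+\Box(m_x,m_y;y,m_y).
\end{aligned}
$$
The bracket is in $\mathsf A$. By Jensen's inequality and (12), the last three terms have norm at most $CI(h)$ on $\{|\xi|\le K\}$.

Since $\int\nabla_xm_x=0$, the mixed derivative of $H$ is also an integral of $\Box$. Thus $|\nabla_x\nabla_yH|\le C\delta^{-2}\chi(x)$ on $(B(x,K\delta)\cap\Omega)^2$. Let $\varpi(x)=(\nabla_yH)(x,x)$. Its curl is the antisymmetrized mixed derivative, so
$$
\|\operatorname{curl}\varpi\|_{L^2}\le C\delta^{-2}I(h).
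$$
With $z_s=x+s(y-x)$ and $|\xi|\le K$,
$$
\Big|H(x,y)-H(x,x)-\int_{[x,y]}\varpi\Big|=\Big|\int_0^1\big(\nabla_yH(x,z_s)-\nabla_yH(z_s,z_s)\big)\cdot(y-x)\,ds\Big|\le C\chi(x).
$$
By (6), we can write $\varpi=\nabla\psi+\omega/\delta$ with $\delta\|\omega\|_{H^1}\le CI(h)$. In dimension one, $\omega=0$. The line integral of $\nabla\psi$ is in $\mathsf A$. That of $\omega/\delta$ differs from $\omega(x)\cdot\xi$ by at most $\delta|\xi|^2\int_0^1|\nabla\omega(z_s)|ds$, which has norm at most $C\delta\|\nabla\omega\|_{L^2}$.

We have therefore found $r\in h-\omega\cdot\xi+\mathsf A$ with $\|r\mathbf 1_{|\xi|\le K}\|\le CI(h)$.

**Step 4: conclusion.** By conditional independence and the Poincaré inequalities,
$$
I(\omega\cdot\xi)^2\le\varepsilon^{-1}\mathbb E\big[\operatorname{Var}(\omega(x)|Z)\operatorname{Var}(y|Z)\big]\le C\varepsilon\|\nabla\omega\|_{L^2}^2\le CI(h)^2 .
$$
So $I(r)\le CI(h)$, and (11) completes the proof. ∎

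### C.2 The Cost of a Curl

Fix $N\ge2$, and let $t_k=k/N$ and $\Delta_k=u_{t_k}-u_{t_{k-1}}$. We regard functions of $(X_{t_k})_k$ as functions of $(x,\Delta_1,\dots,\Delta_N)$.

By Proposition 2 and Section B.2, the density $p_\varepsilon$ of these variables converges in $L^1$ to its Gaussian limit $p_0$. It has bounded moments, and it is eventually bounded below on each compact subset of $\Omega\times\mathbb R^{dN}$. A family $e_\varepsilon$ bounded in $L^2(\mathbb P^\star)$ therefore has subsequential weak limits in $L^2_{\rm loc}$, written $e_\varepsilon\rightharpoonup e$. In that case $e_\varepsilon\sqrt{p_\varepsilon}\to e\sqrt{p_0}$ weakly in $L^2$. Consequently,
$$
\mathbb E_0e^2\le\liminf\|e_\varepsilon\|^2,\qquad\langle e_\varepsilon,g\rangle\to\mathbb E_0[eg],
$$
for every polynomial $g$ in the increments with bounded coefficients depending on $x$.

Let $\gamma^i_k$ be the limiting conditional variance of $\Delta^i_k$. The sums $P^N_{ij}=a_ia_j\sum_{k<l}\gamma^i_k\gamma^j_l$ converge to $P_{ij}$ as $N\to\infty$, uniformly in $x$.

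**Lemma 3.** *Let $h_\varepsilon\in\mathsf R$ and $e_\varepsilon=e_\varepsilon(X_{t_0},\dots,X_{t_N})$ be bounded in $L^2(\mathbb P^\star)$. Suppose that, for each $0<k<N$, the difference $\delta e_\varepsilon-h_\varepsilon$ is the sum of an integrable function of $(X_{t_m})_{m\le k}$, an integrable function of $(X_{t_m})_{m\ge k}$, and a term that is $o(\delta)$ in $L^1(\mathbb P^\star)$.*

*Then, along a subsequence, $h_\varepsilon\rightharpoonup c(x)+\omega(x)\cdot\xi$ with $\omega\in H(\mathrm{curl})$, and $e_\varepsilon\rightharpoonup e$. There is a matrix field $G$ with $G-G^\top=\operatorname{curl}\omega$ such that*
$$
\mathbb E_0[e\,\Delta^i_k\Delta^j_l\,|\,x]=-G_{ij}\gamma^i_k\gamma^j_l\quad(k<l),\qquad
\mathbb E_0e^2\ge\int\sum_{i,j}\frac{P^N_{ij}}{a_ia_j}G_{ij}^2\,d\mu.\tag{13}
$$

*Proof.* Pass to weak limits $h$ and $e$, and work first in fixed Cartesian coordinates. The derivative $\delta\partial_x-\partial_{\Delta_k}$ moves only the points $x_{t_m}$ with $m<k$. The derivative $\partial_{\Delta_l}$ moves only those with $m\ge l$. For $k<l$, their product annihilates both functions in the hypothesis. So, in distributions,
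$$
(\delta\partial_{x^i}-\partial_{\Delta^i_k})\partial_{\Delta^j_l}e_\varepsilon=(\partial_{x^i}-\delta^{-1}\partial_{\xi^i})\partial_{\xi^j}h_\varepsilon+o(1).
$$
Multiplying by $\delta$ gives $\nabla^2_\xi h=0$, that is, $h=c(x)+\omega(x)\cdot\xi$.

The left side converges to $-\partial_{\Delta^i_k}\partial_{\Delta^j_l}e$, which is therefore independent of the pair $k<l$. Antisymmetrizing in $(i,j)$ cancels the term containing $\delta^{-1}$. This gives
$$
-\big(\partial_{\Delta^i_k}\partial_{\Delta^j_l}-\partial_{\Delta^j_k}\partial_{\Delta^i_l}\big)e=(\operatorname{curl}\omega)_{ij}.
$$
These relations involve no $x$-derivative of $e$. Hence $\operatorname{curl}\omega\in L^2_{\rm loc}$, and they hold for almost every fixed $x$.

We may test them against the Gaussian density of the increments, by a cutoff argument using $\mathbb E_0e^2<\infty$. Let $G_{ij}(x)$ be the result of testing $-\partial_{\Delta^i_k}\partial_{\Delta^j_l}e$. In the eigenbasis, integration by parts gives the first formula in (13). The variables $\Delta^i_k\Delta^j_l$ with $k<l$ are orthogonal given $x$, so the second formula is Bessel's inequality. It shows that $G$, and hence $\operatorname{curl}\omega$, is in $L^2(\Omega)$. ∎

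## D Proof of the Main Theorems

### D.1 Proof of Theorem 2

For $d=1$, the claim follows from (2) and Proposition 3. Let $d\ge2$.

**Upper bound on $1-\rho_\varepsilon$.** Fix a smooth $\varphi$ with $[\varphi]>0$. Since $\Theta^\varphi\in\mathsf M$, Lemma 2 gives
$$
\operatorname{dist}(h^\varphi,\mathsf M)^2\le\varepsilon\|\zeta^\varphi\|^2=\varepsilon\big(\mathcal Q(\varphi)+o(1)\big).
$$
Apply Lemma 3 to $h_\varepsilon=P_{\mathsf A}h^\varphi$ and $e_\varepsilon=0$. Every weak limit of $h_\varepsilon$ has the form $c+\omega\cdot\xi$ with $\operatorname{curl}\omega=0$, and $\omega$ is a gradient by (6). Lower semicontinuity gives $\liminf\operatorname{dist}(h^\varphi,\mathsf A)\ge[\varphi]$. By (2) and the density of smooth fields, $\limsup(1-\rho_\varepsilon)/\varepsilon\le\lambda$.

**Lower bound.** Take a sequence $\varepsilon\to0$ realizing the lower limit. Take top eigenfunctions $h_\varepsilon$, normalized so that $\operatorname{dist}(h_\varepsilon,\mathsf A)=1$. Then $\operatorname{dist}(h_\varepsilon,\mathsf M)^2=1-\rho_\varepsilon=O(\varepsilon)$.

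By Proposition 3, after subtracting an element of $\mathsf A$ we have $h_\varepsilon=\omega_\varepsilon\cdot\xi+O(\delta)$, with $\omega_\varepsilon$ bounded in $H^1$. Along a subsequence, $\omega_\varepsilon\to\omega$ in $L^2$. For smooth $\psi$, Proposition 2 gives
$$
1\le\big\|h_\varepsilon-\delta^{-1}(\psi(y)-\psi(x))\big\|\to\|\omega-\nabla\psi\|_A .
$$
Hence $[\omega]\ge1$.

By (P1), Lemma 3 applies to $h_\varepsilon$ and $e_\varepsilon=\delta^{-1}\mathbb E[h_\varepsilon-P_{\mathsf M}h_\varepsilon\,|\,X_{t_0},\dots,X_{t_N}]$. Minimizing the bound in (13) over $G_{ij}$ and $G_{ji}$ with given difference, we obtain
$$
\liminf\frac{1-\rho_\varepsilon}\varepsilon\ge\mathbb E_0e^2\ge\int\sum_{i<j}\frac{P^N_{ij}P^N_{ji}}{P^N_{ij}+P^N_{ji}}\,\frac{(\operatorname{curl}\omega)_{ij}^2}{a_ia_j}\,d\mu .
$$
As $N\to\infty$, the right side tends to $\mathcal Q(\omega)$ by (8), and $\mathcal Q(\omega)\ge\lambda$. ∎

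### D.2 Proof of Theorem 3

Write $s=s_\varepsilon$. Let $g_n$ and $\tilde g_n$ be the square roots of the densities of $\mathbb P^{\pi^{(n)}}$ and $\mathbb M^{\pi^{(n)}}$ with respect to $\mathbb P^\star$. Put
$$
\eta_n=\frac{2(g_n-1)}s,\qquad e_n=\frac{2(g_n-\tilde g_n)}{s\delta}.
$$
The squared Hellinger distance is at most the KL divergence. So (1) gives
$$
\|g_n-1\|\le s,\qquad\|\tilde g_n-1\|\le s,\qquad\varepsilon\sum_n\|e_n\|^2\le4.\tag{14}
$$

**Step 1: a balance law.** Fix a smooth $\varphi$. We have $g_n^2-1=s\eta_n+s^2\eta_n^2/4$, $|\xi|\le C/\delta$ and $s=o(\delta)$. Therefore, uniformly in $n$,
$$
\langle\omega^n_\varepsilon,\varphi\rangle_A=\langle\eta_n,\varphi\cdot\xi\rangle+o(1)=s^{-1}\int h^\varphi\,d(\pi^{(n)}-\pi^\star)+o(1).\tag{15}
$$
By (9) and the definition of $f^\pi$, the variable $\Theta^\varphi$ has the same mean under $\mathbb P^\pi$ and $\mathbb M^\pi$. Since $h^\varphi=\delta^{-1}\Theta^\varphi-\delta\zeta^\varphi$, we get the exact identity
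$$
s^{-1}\int h^\varphi\,d(\pi^{(n+1)}-\pi^{(n)})=\varepsilon\,\mathbb E\Big[e_n\zeta^\varphi\,\frac{g_n+\tilde g_n}2\Big].
$$

By Jensen's inequality, $\|f^\pi_t\|_{L^8(\mathbb P^\pi_t)}\le C(1-t)^{-1/2}$ for every admissible $\pi$. So $\Theta^\varphi$ is bounded in $L^8$ under $\mathbb P^\pi$, $\mathbb M^\pi$ and $\mathbb P^\star$. Under each of them, $\zeta^\varphi$ therefore has $L^8$ norm at most $C/\varepsilon$. For $g\in\{g_n,\tilde g_n\}$, Hölder's inequality gives
$$
\|\zeta^\varphi(g-1)\|^2\le\|g-1\|^{3/2}\,\mathbb E\big[(\zeta^\varphi)^8(g^2+1)\big]^{1/4}\le Cs^{3/2}\varepsilon^{-2}\le C\varepsilon^{1/4}.
$$
Summing over $n$ and using (14), we find
$$
\big\langle\omega_\varepsilon^{\lfloor\tau/\varepsilon\rfloor}-\omega^0_\varepsilon,\varphi\big\rangle_A=\langle\bar e,\zeta^\varphi\rangle+o(1),\qquad\bar e=\varepsilon\sum_{n<\lfloor\tau/\varepsilon\rfloor}e_n,\qquad\|\bar e\|\le2\sqrt\tau.\tag{16}
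$$
The same estimate on a subinterval gives asymptotic equicontinuity in $\tau$. With (15), we may pass to a subsequence along which $\omega_\varepsilon^{\lfloor\tau/\varepsilon\rfloor}$ converges for every $\tau$. The limit $\omega(\tau)$ is a bounded, weakly continuous curve in $L^2$. Put $W(\tau)=\int_0^\tau\omega$.

**Step 2: identification of the flux.** Fix a grid and $0<k<N$. By the Markov property of both measures,
$$
\mathbb E[\tilde g_n|X_{t_0},\dots,X_{t_N}]=\phi\psi,
$$
where $\phi$ depends on the times up to $t_k$ and $\psi$ on the times from $t_k$ on. These factors are independent given $X_{t_k}$. With conditional means and variances,
$$
\varrho^2:=\mathbb E[(\phi\psi-1)^2|X_{t_k}]=(\bar\phi\bar\psi-1)^2+\bar\psi^2\operatorname{Var}\phi+\bar\phi^2\operatorname{Var}\psi+\operatorname{Var}\phi\operatorname{Var}\psi .
$$
It follows that $(\operatorname{Var}\phi\operatorname{Var}\psi)^{1/2}\le2\varrho^2$. If $\varrho\le\frac12$, use $\bar\phi\bar\psi\ge\frac12$ and the two middle terms. Otherwise, use the last term.

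Thus $(\phi-\bar\phi)(\psi-\bar\psi)$ has $L^1$ norm at most $2s^2$. The rest of $\phi\psi$ is a function of the past plus a function of the future. Since $\delta e_n-\eta_n=-2(\tilde g_n-1)/s$ and $s=o(\delta)$, Lemma 3 applies to
$$
h_\varepsilon=\varepsilon\sum_{n<\lfloor\tau/\varepsilon\rfloor}\eta_n,\qquad e_\varepsilon=\mathbb E[\bar e\,|\,X_{t_0},\dots,X_{t_N}].
$$
By (15), the vector field that it produces is $W(\tau)$. In particular, $W(\tau)\in H(\mathrm{curl})$.

By Lemma 2, $\zeta^\varphi$ differs from $\sum_{k<l}\sum_{i,j}G^\varphi_{ij}\Delta^i_k\Delta^j_l$ by a term whose norm vanishes as $\varepsilon\to0$ and then $N\to\infty$. Using (13) in (16) gives
$$
\langle\omega(\tau)-\omega_0,\varphi\rangle_A=-\int\sum_{i,j}\frac{P^N_{ij}}{a_ia_j}G_{ij}G^\varphi_{ij}\,d\mu+o_{N\to\infty}(1).
$$
The field $G$ may depend on $N$, but (13) bounds it in $L^2$ uniformly for large $N$. So we can replace $P^N$ by $P$. By (8), the integral then depends only on $G-G^\top=\operatorname{curl}W(\tau)$, and equals the polarized form $\mathcal Q(W(\tau),\varphi)$.

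By density, $\omega(\tau)=\omega_0-\mathcal K\int_0^\tau\omega$. Testing against the eigenvectors of $\mathcal K$, including its kernel, gives $\omega(\tau)=e^{-\tau\mathcal K}\omega_0$. The limit is unique, so the whole family converges. ∎

### D.3 Proof of Theorem 4

Let $p_t$ be the density of $\mathbb P^\star_t$. We first note that $p_t\ge c$ on $S_t(\Omega)$ for all $t\in(0,1)$. For $t\le\frac12$, evaluate the Gaussian mixture at $S_t(z)$, keep only the endpoints with $|x-z|\le\delta\sqrt t$ and $|y-z|\le\delta$, and use Proposition 2. The case $t\ge\frac12$ is symmetric.

Call $(j_t)$ a *circulation* if each $j_t$ is a compactly supported, divergence-free field on $\mathbb R^d$ and $\iint|j_t|^2/p_t<\infty$. Put $Y^j=\int_0^1(j_t/p_t)(X_t)\cdot dB_t\in\mathsf M$. By (P2) and Itô's isometry,
$$
\langle g(X_t),Y^j\rangle=0\qquad\text{for all }t\in[0,1]\text{ and }g\in L^2(p_t).\tag{17}
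$$

**Step 1: the linear estimate.** We claim that there is $c_1>0$, independent of $\varepsilon$, such that each $\eta\in\mathsf H$ admits a circulation with
$$
\|P_{\mathsf M}\eta-Y^j\|^2\le(1-c_1)\|\eta\|^2.\tag{18}
$$
Normalize $\|\eta\|=1$ and put $\kappa=\operatorname{dist}(\eta,\mathsf M)$. Since $\|P_{\mathsf M}\eta\|^2=1-\kappa^2$, the choice $j=0$ works unless $\kappa$ is smaller than a constant of our choosing. Assume that it is.

Take the field given by Proposition 3 and extend it to a compactly supported $\bar\omega\in H^1(\mathbb R^d)$ of comparable norm. Let $\omega$ be a mollification of $\bar\omega$ at scale $\delta$, so that $\|\omega-\bar\omega\|_{L^2}+\delta\|\nabla\omega\|_{L^2}\le C\kappa$. Item 1 of Lemma 2 applies to $\omega$, with
$$
\Lambda(x)^2=C\delta^{-d}\int|\nabla\bar\omega(z)|^2(1+|x-z|/\delta)^{-2d}dz .
$$
We have $\delta\|\Lambda\|_{L^2}\le C\kappa$. Therefore
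$$
\operatorname{dist}(\eta-\omega\cdot\xi,\mathsf A)+\operatorname{dist}(\eta-\delta^{-1}\Theta^\omega,\mathsf A)\le C\kappa.\tag{19}
$$

Let $\psi$ attain the infimum defining $[\omega]$. With $z_s=x+s(y-x)$,
$$
\omega(x)\cdot\xi-\frac{\psi(y)-\psi(x)}\delta=\int_0^1\big(\omega(x)-\omega(z_s)\big)\cdot\xi\,ds+\int_0^1(\omega-\nabla\psi)(z_s)\cdot\xi\,ds .
$$
By Proposition 2, this has norm at most $C\kappa+C[\omega]$. Since $\operatorname{dist}(\eta,\mathsf A)=1$, we obtain $[\omega]\ge c$.

By optimality of $\psi$, the field $j_0=\mu A^{-1}(\omega-\nabla\psi)\mathbf 1_\Omega$ is divergence-free on $\mathbb R^d$. Define $j_t\circ S_t=J_tj_0/\det J_t$. A change of variables shows that each $j_t$ is divergence-free. The lower bound on $p_t$ gives $\|Y^j\|\le C[\omega]$.

By (17), only the martingale part of (9) contributes to the pairing with $Y^j$. Hence
$$
\langle\delta^{-1}\Theta^\omega,Y^j\rangle=\int_0^1\!\!\int\tilde\omega_t\cdot j_t=\int\omega\cdot j_0=[\omega]^2 .
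$$
Together with (17) and (19), this gives, for small $\kappa$,
$$
\langle\eta,Y^j\rangle\ge[\omega]^2-C\kappa[\omega]\ge c\|Y^j\|>0 .
$$
Multiplying $j$ by the optimal scalar proves (18).

**Step 2: the nonlinear estimate.** Let $\pi=(1+\eta)\pi^\star$ with $\|\eta\|_\infty\le\frac12$, and take $j$ from (18). Since $j_t$ is divergence-free, the marginals $\mathbb P^\pi_t$ also solve the Fokker–Planck equation with drift
$$
f^\pi_t-\frac{\delta j_t}{(1+\bar\eta_t)p_t}=f^\star_t+\delta\,\frac{v^\eta_t-j_t/p_t}{1+\bar\eta_t}.
$$
The superposition principle [21] states that a weakly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a solution of the associated martingale problem. Let $\mathbb Q$ be such a solution. The drift $f^\star$ is smooth with linear growth for $t<1$. Girsanov's theorem with localization therefore gives
$$
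\mathrm{KL}(\mathbb T^\pi|\mathbb P^\star)\le\mathrm{KL}(\mathbb Q|\mathbb P^\star)\le\frac12\int_0^1\!\!\int\frac{|v^\eta_t-j_t/p_t|^2}{1+\bar\eta_t}\,p_t\le\frac{(1-c_1)\|\eta\|^2}{2(1-\|\eta\|_\infty)}.
$$
Also $\mathrm{KL}(\pi|\pi^\star)\ge\|\eta\|^2/(2+2\|\eta\|_\infty)$. By data processing,
$$
\mathrm{KL}(\mathbb T^\pi_{0,1}|\pi^\star)\le(1-c_1)\frac{1+\|\eta\|_\infty}{1-\|\eta\|_\infty}\,\mathrm{KL}(\pi|\pi^\star).\tag{20}
$$

**Step 3: conclusion.** A tangent step never increases the KL error, because $\mathbb P^\pi$ is a competitor in the definition of $\mathbb T^\pi$. By Step 1 of Section A.2, Algorithm 2 converges in KL. By (4), $d\tilde\pi^{(n)}/d\pi^\star\to1$ uniformly. Applying (20) to $\tilde\pi^{(n)}$ proves the theorem with $c=c_1/2$. ∎

### D.4 Proof of Proposition 1

**Item 1.** We have $1-\sigma_\varepsilon=\inf_{\alpha,\beta}\|\alpha(x)-\beta(y)\|^2/\operatorname{Var}_\mu\alpha$. The choice $\alpha=\beta=\psi$, with $\psi$ smooth, gives $\limsup(1-\sigma_\varepsilon)/\varepsilon\le\lambda_0$.

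Conversely, take near-minimizers with $\alpha$ centered and of unit variance. By Lemma 1 with $p=2$ and Rellich's theorem, $\alpha$ and $\beta$ converge in $L^2$ along a subsequence to some $\psi\in H^1$ of unit variance. Every weak limit $h$ of $(\beta(x+\delta\xi)-\alpha(x))/\delta$ satisfies $\nabla_\xi h=\nabla\psi$. Hence $\mathbb E_0h^2\ge\|\nabla\psi\|_A^2\ge\lambda_0$.

**Item 2.** Let $\omega$ be smooth, let $\psi$ attain $[\omega]$, and put $v=A^{-1}(\omega-\nabla\psi)$. By Neumann regularity, $v$ is smooth up to the boundary. It is tangent to $\partial\Omega$ and satisfies $\operatorname{div}(\mu v)=0$. Writing $\mu=e^{-V}$, we compute
$$
\operatorname{div}(\mu\,Dv\,v)=\mu\big(\operatorname{tr}((Dv)^2)+v\cdot\nabla^2V\,v\big).
$$
On the boundary, $\mathbf n\cdot Dv\,v=-v\cdot D\mathbf n\,v\le0$ by convexity. Thus $-\int\operatorname{tr}((Dv)^2)\,d\mu\ge\alpha_\mu\int|v|^2d\mu$.

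Let $F=\operatorname{curl}\omega$ and $E=A^{1/2}Dv\,A^{-1/2}$. The third derivatives of $\Phi$ are symmetric, so $A^{-1/2}FA^{-1/2}=E^\top-E$. Hence
$$
\Xi:=\int\sum_{i<j}\frac{F_{ij}^2}{a_ia_j}d\mu=\frac12\int|E^\top-E|^2d\mu\ge-2\int\operatorname{tr}(E^2)\,d\mu\ge2\alpha_\mu\int|v|^2d\mu .
$$
The field $(Av)\circ S^{-1}$ is tangent to $\partial\Omega'$ and divergence-free with respect to $\nu$. The same argument, with $E=A^{-1/2}D(Av)A^{-1/2}$, gives $\Xi\ge2\alpha_\nu\int|Av|^2d\mu$. By Cauchy–Schwarz, $\Xi\ge2\sqrt{\alpha_\mu\alpha_\nu}\,[\omega]^2$. Finally, $\mathcal Q(\omega)\ge q(a_+/a_-)\,\Xi$.

**Item 3.** Here $A=\mathrm{Id}$, and $\lambda_0=\ell_1$ by tensorization. For $k\in\mathbb N^d$, let $\psi_k$ be the product of the normalized Neumann eigenfunctions of the factors. Let $b_k\in\mathbb R^d$ list the square roots of their eigenvalues.

The fields $b_{k,i}^{-1}(\partial_i\psi_k)\mathbf e_i$ with $k_i\ge1$ form an orthonormal basis. If $\omega$ has coefficients $c_{k,i}$, then
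$$
\mathcal Q(\omega)=\frac14\sum_k\big(|b_k|^2|c_k|^2-(b_k\cdot c_k)^2\big).
$$
The positive eigenvalues are thus $|b_k|^2/4$, where $k$ has at least two nonzero entries. The smallest is $(\ell_1+\ell_2)/4$.

**Item 4.** Take $\omega=\chi(|x|)x^\perp/|x|^2$, where $\chi$ vanishes near $0$ and equals $1$ on $[\frac12,2]$. This field is orthogonal to gradients and has norm bounded below. Its curl is supported in $\{|x|\le\frac12\}$, which has mass $O(\sqrt Me^{-9M/16})$. This bounds $\lambda$.

For $\lambda_0$, expand in angular Fourier modes. Nonzero modes have Rayleigh quotient at least $\inf|x|^{-2}=1/4$. The radial density is unimodal on an interval of length $2$. Comparing a function with its value at the mode and applying Cauchy–Schwarz gives a Poincaré constant at most $4$. ∎
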